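# How Much Independence Does the Tracy–Widom Law Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_{p,n}$ be the sample covariance matrix of a $p\times n$ data matrix, $p\le n$, whose entries are only $k$-wise independent, with $k\sim\tau p^{1/3}$. Suppose the entries are standardized and symmetric with at most Gaussian moments, as random signs are. We prove that, as $p\to\infty$, the rescaled largest eigenvalue is within Kolmogorov distance $O(\tau^{-1/2}\log^3\tau)$ of the Tracy–Widom law, however fast $n$ grows. Conversely, we construct exactly $k$-wise independent data for which the distance stays above $c\tau^{-1/2}$. The construction works for Gaussian entries at all aspect ratios, and for every standardized entry law with eight moments when $n\ge p^{20}$. Wherever both results apply, $k/p^{1/3}\to\infty$ is necessary and sufficient to force the Tracy–Widom law. The same threshold gives the order of joint trace moments needed to identify that law. The counterexamples come from a bounded alternating sum over the eigenvalues that is orthogonal to all polynomials of low degree.

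## 1 Introduction

Let $X=(X_{ij})$ be a real $p\times n$ data matrix with $p\le n$. Its columns are the observations, and $S_{p,n}=\frac1nXX^T$. Every entry has the law of a fixed variable $\xi$ with mean zero and variance one. The entries are *$k$-wise independent* if any $k$ of them are independent.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $nS_{p,n}$, and put
$$\mu=(\sqrt n+\sqrt p)^2,\qquad \sigma=(\sqrt n+\sqrt p)\big(n^{-1/2}+p^{-1/2}\big)^{1/3},\qquad \gamma_i=\frac{\lambda_i-\mu}{\sigma}.$$
Let $F_1$ be the Tracy–Widom distribution function. If $X$ has law $\mathbb Q$, we write
$$\Delta(\mathbb Q)=\sup_{x}\big|\mathbb Q(\gamma_1\le x)-F_1(x)\big| .$$
All limits are taken along an arbitrary sequence of pairs $(p,n)$ with $p\to\infty$ and $n\ge p$. They therefore cover both high- and low-dimensional data.

### 1.1 Main results

The first theorem uses the assumption
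$$\xi\text{ is symmetric and }\ \mathbb E[\xi^{2j}]\le(2j-1)!!\ \text{ for all }j\in\mathbb N. \tag{A}$$
It holds for Gaussian entries and for all symmetric entries bounded by $\sqrt3$, in particular for random signs.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume (A) and fix $\tau\ge2$. If the entries are $k$-wise independent under $\mathbb Q_{p,n}$ and $k\ge\tau p^{1/3}$, then*
$$\limsup_{p\to\infty}\Delta(\mathbb Q_{p,n})\le C\,\frac{\log^3\tau}{\sqrt\tau}.$$

The proof is in Section 3.3.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $\tau\ge1$ and let $k\le\tau p^{1/3}$. Assume that*

*(a) $\xi$ is Gaussian, or*

*(b) $\mathbb E[\xi^8]<\infty$ and $n\ge p^{20}$.*

*Then there are laws $\mathbb Q_{p,n}$ under which the entries are $k$-wise independent copies of $\xi$ and*
$$\liminf_{p\to\infty}\Delta(\mathbb Q_{p,n})\ge\frac{c}{\sqrt\tau}.$$
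*In case (b) one can even arrange that all $kp$ entries of any $k$ observations are independent.*

The proof is in Section 5.3.

**Corollary 3.** *Let $\xi$ be Gaussian, or let (A) hold and $n\ge p^{20}$. For a sequence of integers $k$ the following are equivalent.*

1. *$k/p^{1/3}\to\infty$.*
2. *The Tracy–Widom law holds for all data matrices whose entries are $k$-wise independent copies of $\xi$.*
3. *The Tracy–Widom law holds for all random $p\times n$ matrices whose moments $\mathbb E\prod_i\operatorname{tr}(S_{p,n}^{l_i})$ with $\sum_il_i\le k$ equal those of independent entries.*

One can generate $k$-wise independent signs from $O(k\log n)$ random bits [1]. Theorem 1 thus gives explicit Tracy–Widom sign matrices that use barely more than $p^{1/3}\log n$ random bits instead of $pn$.

We do not prove the lower bound for non-Gaussian entries when $n<p^{20}$. In particular, it remains open for square sign matrices.

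### 1.2 Related works

Our starting point is the work of Deitmar [8], who expands trace moments of $S_{p,n}$ uniformly in $p/n$ as weighted sums over graphs. For the power $l$, each weight involves at most $2l$ entries, so such formulas cannot tell independent data from $2l$-wise independent data. He also discusses the growing powers through which trace moments lead to the Tracy–Widom law. We determine the order that any argument based on trace moments alone must reach.

The classical moment method of Soshnikov [17], carried out for all aspect ratios by Péché [14], uses powers of order $n^{1/2}p^{1/6}$. This is $p^{2/3}$ when $p\asymp n$. Alon and Nussboim [3] studied $k$-wise independent random graphs, including their spectral gap. Soloveychik and Tarokh [16] bounded the norms of $k$-wise independent sign matrices. Their bounds reach the Tracy–Widom scale, up to logarithms, at $k\approx p^{2/3}$. Recent universality results such as [7] allow dependence within an observation but keep the observations fully independent.

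The closest work to Theorem 1 is that of Feldheim and Sodin [11]. They showed that Chebyshev-type polynomials of degree about $p^{1/3}$ resolve the spectral edge. The exponent $1/3$ in the sufficient condition is therefore implicit in their method. Theorem 1 adds a quantitative transfer to dependent data, with an error that is optimal up to logarithms. We know of no earlier lower bound like Theorem 2.

Approximation from above and below by polynomials is the standard tool for limited independence. For linear threshold functions it gives errors of order about $k^{-1/2}$ [5, 9]. We also borrow three further ideas:

- termwise comparison with Gaussian trace moments, as in [4];
- the quadratic form estimate of Ledoux and Rider [13];
- the correction of almost $k$-wise independent laws to exact ones, as in [2].

### 1.3 Overview of our method

For Theorem 1 we build a polynomial $q$ for which $\sum_iq(\gamma_i)$ is at least one if $\gamma_1\ge x$, and is typically tiny if $\gamma_1\le x-\delta$. A second polynomial, applied to this sum, converts it into a probability. A polynomial of degree $\tau p^{1/3}$ that is bounded on the limiting spectrum can grow like $e^{C\tau\sqrt s}$ at distance $s$ beyond the edge, while $\gamma_1$ has tail $e^{-cs^{3/2}}$. We must therefore keep $q$ bounded up to $s\approx\tau$. This limits the resolution to $\delta\approx\tau^{-1/2}$.

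For Theorem 2 we perturb the Gaussian law by a density built from
$$\sum_{i=1}^p(-1)^{i-1}\psi(\lambda_i).$$
The alternating signs serve two purposes. They bound the sum by the total variation of $\psi$. They also cancel the absolute value in the Vandermonde determinant, so that orthogonality to all low-degree polynomials in $X$ becomes a one-dimensional condition on $\psi$. We meet this condition with an explicit wave packet of width $\sigma/\sqrt\tau$ at the edge.

Orthogonal invariance then shows that the perturbation barely changes the law of any $k$ entries, and the remaining change can be removed exactly.

**Contents.** Section 2 gives notation and edge estimates, and Section 3 proves Theorem 1. Section 4 constructs the perturbation, and Section 5 proves Theorem 2 and Corollary 3. Appendix A contains a lemma on bidiagonal matrices.

## 2 Notation and edge estimates

We write $\mathbb P$ and $\mathbb E$ for the law with fully independent entries, and $\|\cdot\|_r$ for the norm of $L^r(\mathbb P)$. The constants $c,C>0$ may change from line to line and are absolute unless stated otherwise. Put
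$$\mathcal N(s)=\#\{i:\gamma_i\ge-s\},\qquad \gamma_*=\max_i|\gamma_i| .$$
Note that $\sigma\asymp\sqrt n\,p^{-1/6}$ and $\sigma/\mu\le p^{-2/3}$.

We use the following known result [11, 14].

**(TW)** For independent symmetric sub-Gaussian entries, $p\to\infty$ and arbitrary $n\ge p$, the pair $(\gamma_1,\gamma_2)$ converges in law to the two largest points $\mathfrak a_1>\mathfrak a_2$ of the $\beta=1$ Airy point process. The distribution function $F_1$ of $\mathfrak a_1$ has a bounded density, and both of its tails decay faster than exponentially.

### 2.1 Definition (Matching trace moments)

A law $\mathbb Q$ *matches $\mathbb P$ to order $L$* if $\prod_i\operatorname{tr}(S_{p,n}^{l_i})$ has the same mean under both laws whenever $\sum_il_i\le L$. Equivalently, all symmetric polynomials of degree at most $L$ in $\gamma_1,\dots,\gamma_p$ have the same mean. A law with $2L$-wise independent entries matches $\mathbb P$ to order $L$.

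### 2.2 Lemma (Edge estimates for independent entries)

*Assume (A). There is an absolute constant $C_0\ge3$ such that for all $p\le n$, $s\ge0$ and $r\in\mathbb N$,*
$$\|\mathcal N(s)\|_r\le C(s^{3/2}+r), \tag{2.1}$$
$$\mathbb P(\gamma_1>s)\le C\exp\big(-c\sqrt s\,\min(s,p^{2/3})\big), \tag{2.2}$$
$$\|\gamma_*\|_p\le C_0p^{2/3},\qquad \mathbb P(\gamma_*>s)\le2e^{-cp^{2/3}\sqrt s}\quad\text{if }s\ge C_0p^{2/3}. \tag{2.3}$$

*Proof.* By (A), $\mathbb Ee^{t\xi}\le e^{t^2/2}$. Hence, by [18, Theorem 4.6.1],
$$\|XX^T-nI\|\le C\big(\sqrt{n(p+t)}+p+t\big)$$
with probability at least $1-2e^{-t}$. On this event $\gamma_*\le C(p+t)p^{-1/3}$, which proves (2.3).

For $l\in\mathbb N$ put $\theta=l\sigma/\mu$ and $Z_l=\sum_i(\lambda_i/\mu)^l$. We claim that
$$\|Z_l\|_r\le C\theta^{-3/2}+Cr\,e^{Cr^2\theta^3}. \tag{2.4}$$
The polynomial $Z_l^r$ has nonnegative coefficients in the entries of $X$. By (A) it suffices to treat Gaussian entries.

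Let $\mathcal T$ be the smallest positive integer such that the conclusions of Lemma A.1 hold for all $t\ge\mathcal T$. Then $\mathbb P(\mathcal T>t)\le Ce^{-ct}$. We have
$$(\lambda/\mu)^l\le\exp\big(2l(\sqrt\lambda-\sqrt\mu)/\sqrt\mu\big),\qquad l/\sqrt\mu\asymp\theta p^{1/6}.$$
It follows that
$$Z_l\le\mathcal T e^{C\theta\mathcal T^{2/3}}+\sum_{t\ge1}e^{-c\theta t^{2/3}} .$$
The last sum is at most $C\theta^{-3/2}$. Young's inequality gives $Cr\theta\mathcal T^{2/3}\le\frac c2\mathcal T+C'r^3\theta^3$, and (2.4) follows.

In (2.1) we may assume $s\ge r^{2/3}$ by monotonicity. We may also assume $s\le\mu/(2\sigma)$, since otherwise $p\le Cs^{3/2}$. For $l=\lfloor\mu/(\sigma s)\rfloor$ we have $\theta\asymp1/s$ and $\mathcal N(s)\le4Z_l$. Now (2.4) gives (2.1).

Let $1\le s\le p^{2/3}$. If $\gamma_1>s$, then $Z_l\ge e^{\theta s/2}$. Choose $l$ with $\theta\in[c'\sqrt s,c'\sqrt s+1]$ for a small constant $c'$. Markov's inequality and (2.4) give (2.2). For larger $s$, use monotonicity and (2.3). ∎

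## 3 Proving Theorem 1

### 3.1 Lemma (A polynomial that detects the edge)

*Let $10\le\tau\le p^{2/3}$, $\ell=\log\tau$, $|x|\le\ell$ and $0<\delta\le1$. There are an interval $I=[-w,\tau]$ with $2C_0p^{2/3}\le w\le Cp^{2/3}$ and real polynomials $f,q$ with the following properties.*

1. *The degrees of $f^2$ and $q$ are at most $d:=Cp^{1/3}\sqrt\tau\,\ell/\delta$.*
2. *On $I$ we have $0\le f(y)\le\min\big(1,\frac{2\tau}{\tau-y}\big)$.*
3. *We have $q\ge0$ on $\mathbb R$ and $q\ge1$ on $[x,\infty)$.*
4. *We have $q\le10$ on $I$ and $q\le10\tau^{-4}f^2$ on $[-w,x-\delta]$.*

*Proof.* Let $m$ be the smallest positive integer with $\tau m^2\ge(C_0+1)p^{2/3}$, and put $w=2\tau m^2-\tau$. Then $m\ge2$ and $m\asymp p^{1/3}/\sqrt\tau$. With $u=\sin^2\vartheta$, the Fejér kernel is the polynomial
$$K(u)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^2=\prod_{j=1}^{m-1}\Big(1-\frac{u}{\sin^2(j\pi/m)}\Big).$$
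On $[0,1]$ it satisfies $0\le K(u)\le\min(1,1/(m^2u))$. It decreases up to its first zero $\sin^2(\pi/m)\ge4/m^2$, and it is at most $1/4$ between that zero and $1$. Since $\sum_j\sin^{-2}(j\pi/m)=(m^2-1)/3$, we have $K\ge2/3$ and $-K'\ge m^2/6$ on $[0,m^{-2}]$.

Set
$$f(y)=K\Big(\frac{\tau-y}{2\tau m^2}\Big),\qquad v_0=f(x-\delta),\qquad v_1=f(x).$$
Then property 2 holds. Moreover $f\le v_0$ on $[-w,x-\delta]$, $f\ge v_1\ge2/3$ on $[x,\infty)$, and $v_1-v_0\ge\eta:=\delta/(12\tau)$.

Jackson's theorem gives a polynomial of degree $O(1/\eta)$ that maps $[0,1]$ into itself, is at most $1/4$ on $[0,v_0]$, and is at least $3/4$ on $[v_1,1]$. Compose it with $y\mapsto\Pr(\mathrm{Bin}(j,y)>j/2)$ for a sufficiently large odd $j\asymp\ell$. This gives a polynomial $h$ of degree at most $d_1=\lceil C\ell/\eta\rceil$ with
$$0\le h\le1\text{ on }[0,1],\qquad h\le\tau^{-2}\text{ on }[0,v_0],\qquad h\ge\tfrac12\text{ on }[v_1,1].$$
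Also $v_0^{d_1}\le(1-\eta)^{d_1}\le\tau^{-2}$. The polynomial
$$q=f^2\big(9\,h(f)^2+f^{2d_1}\big)$$
has the required properties. ∎

### 3.2 Proposition (Trace moments control the largest eigenvalue)

*Assume (A). Let $2p^{1/3}\le L\le p$ and $\tau=Lp^{-1/3}$, and let $\mathbb Q$ match $\mathbb P$ to order $L$. With $\delta=C\tau^{-1/2}\log^3\tau$ we have, for all $|x|\le\log\tau$,*
$$\mathbb Q(\gamma_1\le x)\ge\mathbb P(\gamma_1\le x-\delta)-\delta,\qquad \mathbb P(\gamma_1\le x)\ge\mathbb Q(\gamma_1\le x-\delta)-\delta .$$

*Proof.* Put
$$\ell=\log\tau,\qquad D=\lceil K_1\ell^2\rceil,\qquad r=2D+1,\qquad \delta=K_2\ell^3/\sqrt\tau .$$
We first choose the absolute constant $K_1\ge1$ and then $K_2$. Finally we assume that $\tau$ is large, since the claim is trivial for bounded $\tau$. The constants $c,C,C'$ below do not depend on $K_1$ or $K_2$.

Take $f$ and $q$ from Lemma 3.1. For large $K_2$ we have $rd\le\varepsilon L$, where $\varepsilon<1$ is as small a constant as we wish. Define
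$$T=\sum_iq(\gamma_i),\qquad V=\sum_if(\gamma_i)^2 .$$
The first $r$ moments of $T$ and the mean of $V$ are the same under $\mathbb P$ and $\mathbb Q$.

*Step 1: moment bounds.* Let $h\in\{q,f^2\}$. Since $|h|\le10$ on $I$, the extremal property of Chebyshev polynomials gives
$$|h(y)|\le10\,e^{2d\sqrt{|y|/w}}\le10\,e^{\varepsilon\tau\sqrt{|y|}/r}\qquad(y\notin I).$$
Therefore
$$\sum_{\gamma_i\notin I}h(\gamma_i)\le10\,\mathcal N(0)\,e^{\varepsilon\tau\sqrt{|\gamma_1|}/r}\mathbf 1_{\gamma_1>\tau}+10\,p\,e^{\varepsilon\tau\sqrt{\gamma_*}/r}\mathbf 1_{\gamma_*>w}. \tag{3.1}$$
Recall that $\tau\le p^{2/3}$. For small $\varepsilon$, (2.2) and (2.3) yield
$$\mathbb E\big[e^{2\varepsilon\tau\sqrt{\gamma_1}};\gamma_1>\tau\big]\le Ce^{-c\tau^{3/2}},\qquad \mathbb E\big[e^{\varepsilon\tau\sqrt{\gamma_*}};\gamma_*>w\big]\le Ce^{-cp}.$$
By Cauchy–Schwarz and (2.1), the $L^r$ norm of (3.1) is at most $Cre^{-c\tau^{3/2}/r}+Cpe^{-cp/r}\le1$.

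Inside $I$, property 2 bounds the contribution to $V$ by
$$\mathcal N(\tau)+\sum_{j\ge0}4^{1-j}\mathcal N(2^{j+1}\tau).$$
Property 4 bounds the contribution to $T$ by $10\mathcal N(\ell+1)+10\tau^{-4}V$. With (2.1) we obtain
$$\|V\|_r\le C\tau^{3/2},\qquad \|T\|_r\le C'r, \tag{3.2}$$
where we take $C'\ge1$.

*Step 2: from $T$ to $\gamma_1$.* By property 3, $T<1$ implies $\gamma_1\le x$. In the other direction, $\gamma_1\le x-\delta$ implies $T\le1/\tau$ unless $V>\tau^3/10$ or $\gamma_*>w$.

Both exceptions are controlled by matched moments, so they are unlikely under either law. The first has probability at most $C\tau^{-3/2}$ by (3.2). For the even $j\in\{L-1,L\}$, the second has probability at most
$$\mathbb E\sum_i(\gamma_i/w)^j\le p\,2^{-j}\le C/\tau,$$
by (2.3). For $\mathbb M\in\{\mathbb P,\mathbb Q\}$ we conclude that
$$\mathbb M(T<1)\le\mathbb M(\gamma_1\le x),\qquad \mathbb M(T\le1/\tau)\ge\mathbb M(\gamma_1\le x-\delta)-C/\tau. \tag{3.3}$$

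*Step 3: comparing the laws of $T$.* Let $M=10C'r$. With $\mathrm{Ch}_D$ the Chebyshev polynomial of the first kind, define
$$H(t)=\mathrm{Ch}_D\Big(\frac{M+1-2t}{M-1}\Big)\Big/\mathrm{Ch}_D\Big(\frac{M+1}{M-1}\Big).$$
We have $H(0)=1$, and all zeros of $H$ lie in $(1,M)$. Hence $\max(0,1-Dt)\le H(t)\le1$ on $[0,1]$. Also $|H|\le2e^{-2D/\sqrt M}$ on $[1,M]$, and $|H(t)|\le(5t/M)^D$ for $t\ge M$.

Choose $K_1=30C'$, so that $D/\sqrt M\ge\ell$. By (3.2),
$$\mathbb E\big[TH(T)^2;T\ge1\big]\le4M\tau^{-4}+M2^{-r}\le1/\tau .$$
For $t\ge0$ we have $(1-t)H(t)^2\le\mathbf 1_{t<1}$. On $[0,1/\tau]$ this polynomial and $H^2$ are both at least $1-r/\tau$. Both have degree at most $r$, so
$$\mathbb Q(T<1)\ge\mathbb E\big[(1-T)H(T)^2\big]\ge(1-r/\tau)\,\mathbb P(T\le1/\tau)-1/\tau,$$
$$(1-r/\tau)\,\mathbb Q(T\le1/\tau)\le\mathbb E\big[H(T)^2\big]\le\mathbb P(T<1)+1/\tau .$$
Since $(r+C)/\tau\le\delta$, the claim follows from (3.3). ∎

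### 3.3 Proof of Theorem 1

We may assume that $\tau$ is large. Apply Proposition 3.2 with $L=\lfloor\tau p^{1/3}/2\rfloor$. By (TW), $\Delta(\mathbb P)\to0$ and $F_1$ is Lipschitz. Therefore
$$|\mathbb Q_{p,n}(\gamma_1\le x)-F_1(x)|\le C\tau^{-1/2}\log^3\tau+o(1)$$
uniformly for $|x|\le\frac12\log\tau$. Outside this interval $F_1$ has mass at most $C/\tau$. Monotonicity of distribution functions extends the bound to all $x$. ∎

This proof uses only that $\mathbb Q_{p,n}$ matches $\mathbb P$ to order $L$.

## 4 A perturbation that polynomials cannot see

In this section $\xi$ is Gaussian. The ordered eigenvalues then have a density proportional to
$$\prod_{i<j}(\lambda_i-\lambda_j)\prod_i\omega(\lambda_i),\qquad \omega(y)=y^{(n-p-1)/2}e^{-y/2}. \tag{4.1}$$
Since $\mathfrak a_1>\mathfrak a_2$ almost surely, we can fix a number $a$ with
$$c_0:=\Pr(\mathfrak a_2<a<\mathfrak a_1<a+1)>0 .$$

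### 4.1 Lemma (A wave packet at the edge)

*There are absolute constants $t_0\ge1$, $c_1\in(0,1)$ and $C_1$ with the following property. Fix $t\ge t_0$ and $x_0\in[a,a+1]$, and let $L=\lceil tp^{1/3}\rceil$. For large $p$ and all $n\ge p$ there is a continuous function $\psi$ with compact support in $(0,\infty)$ such that:*

1. *$\int\psi(y)R(y)\omega(y)\,dy=0$ for every polynomial $R$ of degree at most $p+L-1$;*
2. *the total variation of $\psi$ is at most $C_1$;*
3. *$\psi(\mu+x\sigma)\ge1/4$ whenever $|x-x_0|\le c_1/\sqrt t$.*

*Proof.* Put
$$m=p+L+1,\qquad \nu=n-p+1,\qquad \alpha=\sqrt{m+\nu},\qquad \beta=\sqrt m .$$
Parametrize $[(\alpha-\beta)^2,(\alpha+\beta)^2]$ by $y(\theta)=|\alpha+\beta e^{i\theta}|^2$ for $0\le\theta\le\pi$. We use the Szegő-type function
$$O(\zeta)=\zeta^m(\alpha+\beta\zeta)^\nu e^{-\alpha\beta\zeta}.$$
On the unit circle, $O(e^{i\theta})$ is a positive constant times $y(\theta)\,\omega(y(\theta))\,e^{i\Phi(\theta)}$, where
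$$\Phi'(\theta)=m+\nu\,\frac{\beta^2+\alpha\beta\cos\theta}{y(\theta)}-\alpha\beta\cos\theta=\frac{2\alpha^2\beta^2\sin^2\theta}{y(\theta)} .$$
We have $y(\theta)\ge\alpha^2$ for $\theta\le\pi/2$, and $y(\theta)\ge\alpha^2\sin^2\theta$ for all $\theta$. Thus
$$0\le\Phi'(\theta)\le2m\theta^2. \tag{4.2}$$

Next, $y(0)-\mu\asymp L\sqrt{n/p}\asymp t\sigma$ and $y(0)-y(\theta)=4\alpha\beta\sin^2(\theta/2)$. If $t_0$ is large, the equation $y(\theta_0)=\mu+x_0\sigma$ therefore has a solution with
$$\theta_0\asymp\sqrt{L/p},\qquad L\theta_0\asymp t^{3/2}.$$
With $\varsigma=ie^{-i\Phi(\theta_0)}$, define
$$B(\zeta)=\frac{\varsigma}{\big(1+L(1-e^{-i\theta_0}\zeta)\big)^4}+\frac{\bar\varsigma}{\big(1+L(1-e^{i\theta_0}\zeta)\big)^4},$$
$$\psi(y(\theta))=\frac{y(\theta)}{y(0)}\operatorname{Im}\big[e^{i\Phi(\theta)}B(e^{i\theta})\big],$$
and set $\psi=0$ elsewhere.

*Property 1.* The product $OB$ is analytic near the closed unit disc, has real Taylor coefficients, and vanishes to order at least $m$ at zero. Hence $\psi\omega$, a constant multiple of $\operatorname{Im}(OB)$, is a series in $\sin j\theta$ with $j\ge m$. In particular $\psi$ vanishes at both endpoints.

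If $\deg R\le m-2$, then $R(y(\theta))\,y'(\theta)$ is a combination of the functions $\sin j\theta$ with $j\le m-1$. Orthogonality of sines on $[0,\pi]$ proves the claim.

*Property 2.* Put $\varrho=1+L|\theta-\theta_0|$. Since $|1+L(1-e^{is})|\ge\max(1,L|1-e^{is}|)$, we have on $[0,\pi]$
$$|B(e^{i\theta})|\le C\varrho^{-4},\qquad |\partial_\theta B(e^{i\theta})|\le CL\varrho^{-4}.$$
By (4.2) and $m\le2p\le2L^3$, we have $\Phi'\le CL\varrho^2$. Also $|y'|\le y(0)$. Consequently
$$\Big|\frac{d}{d\theta}\psi(y(\theta))\Big|\le CL\,(1+L|\theta-\theta_0|)^{-2}, \tag{4.3}$$
and the integral of the right side is bounded by an absolute constant.

*Property 3.* For large $t_0$ and $p$,
$$\psi(y(\theta_0))\ge\frac{y(\theta_0)}{y(0)}\big(1-C(L\theta_0)^{-4}\big)\ge\frac12 .$$
By (4.3), $\psi(y(\theta))\ge1/4$ for $|\theta-\theta_0|\le c/L$. In this range
$$|y'(\theta)|/L\asymp\sqrt{np}\,\theta_0/L\asymp\sigma/\sqrt t,$$
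which gives the claim. ∎

### 4.2 Proposition (The alternating sum)

*Fix $t\ge t_0$ and let $L=\lceil tp^{1/3}\rceil$. There is a bounded open interval $J$, depending only on $t$, and for large $p$ a function $g(X)$ of the eigenvalues, such that:*

1. *$|g|\le1$;*
2. *$\mathbb E[g(X)R(X)]=0$ for every polynomial $R$ of degree at most $2L$ in the entries;*
3. *$\liminf_{p\to\infty}\mathbb E[g\,\mathbf 1_{\gamma_1\in J}]\ge c/\sqrt t$.*

*Proof.* Divide $(a,a+1)$ into $\lceil\sqrt t/c_1\rceil$ open intervals of equal length. One of them, $J$, satisfies
$$\Pr(\mathfrak a_2<a,\ \mathfrak a_1\in J)\ge\frac{c_0c_1}{2\sqrt t}.$$
Take $\psi$ from Lemma 4.1 with $x_0$ the midpoint of $J$. Let $\lambda^{(i)}$ be the list of eigenvalues with $\lambda_i$ omitted. Put $h(z)=\mathbf 1\{\max_jz_j\le\mu+a\sigma\}$ and
$$g=\frac1{C_1}\sum_{i=1}^p(-1)^{i-1}\psi(\lambda_i)\,h(\lambda^{(i)}).$$

If $\gamma_1\le a$, all factors $h$ equal one. Pairing consecutive terms then bounds the sum by the total variation of $\psi$. If $\gamma_1>a$, only the first term can be nonzero, and
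$$g=C_1^{-1}\psi(\lambda_1)\mathbf 1_{\gamma_2\le a}.$$
This proves property 1. It also gives
$$\mathbb E[g\,\mathbf 1_{\gamma_1\in J}]\ge(4C_1)^{-1}\,\mathbb P(\gamma_2<a,\ \gamma_1\in J),$$
so property 3 follows from (TW).

For property 2 we may replace $R(X)$ by its average over $X\mapsto UXU'$, with $U$ and $U'$ Haar orthogonal. On diagonal matrices this average is a symmetric polynomial in the singular values, and it is even in each of them. It is thus a symmetric polynomial $\bar R(\lambda)$ of degree at most $L$.

In the $i$-th term of $g$ write $y=\lambda_i$ and $z=\lambda^{(i)}$. Then
$$(-1)^{i-1}\prod_{j<j'}(\lambda_j-\lambda_{j'})=\prod_{j<j'}(z_j-z_{j'})\prod_j(y-z_j).$$
For fixed $z$, the ranges of $y$ belonging to $i=1,\dots,p$ partition $(0,\infty)$ up to a null set. By (4.1), $\mathbb E[g\bar R]$ is therefore a constant multiple of
$$\int_{z_1>\dots>z_{p-1}>0}h(z)\prod_{j<j'}(z_j-z_{j'})\prod_j\omega(z_j)\left[\int_0^\infty\psi(y)\,\bar R(y,z)\prod_j(y-z_j)\,\omega(y)\,dy\right]dz .$$
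The polynomial in the bracket has degree at most $L+p-1$ in $y$. The bracket vanishes by Lemma 4.1. ∎

The law $(1+g)\mathbb P$ already has Gaussian mixed moments up to degree $2L$. The next section passes from matching moments to exact independence.

## 5 Proving Theorem 2

In Sections 5.1 and 5.2 the entries are Gaussian, $N=pn$, and $|\cdot|$ is the Euclidean or Frobenius norm. We assume that $g$ is a function of the eigenvalues with properties 1 and 2 of Proposition 4.2. We also assume that $k,b\in\mathbb N$ satisfy
$$L\ge100k,\qquad k(k+b)\le N^{0.43}. \tag{5.1}$$
Let $\rho=\sqrt{1-N^{-2}}$, let $X'$ be an independent copy of $X$, and put
$$g_1(X)=\mathbb E\big[g(\rho X+N^{-1}X')\mid X\big].$$

### 5.1 Lemma (A few entries reveal almost nothing)

*Let $N$ be large and let $K$ be a set of at most $kb$ entries. If $x\in\mathbb R^K$ satisfies $|x|^2\le N^{0.45}/10$, then*
$$\big|\mathbb E[g_1\mid X_K=x]\big|\le3N^{-4k}.$$

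*Proof.* Let $\langle\cdot,\cdot\rangle$ be the bilinear extension of the Frobenius product. For a complex $p\times n$ matrix $\Theta$, put
$$e_\Theta(X)=e^{\langle\Theta,X\rangle-\langle\Theta,\Theta\rangle/2},\qquad \Lambda(\Theta)=\mathbb E[g\,e_\Theta]=\sum_{\mathbf j}\mathbb E[g\,\mathrm{He}_{\mathbf j}]\,\frac{\Theta^{\mathbf j}}{\mathbf j!}.$$
Here $\mathrm{He}_{\mathbf j}$ are the multivariate Hermite polynomials. By Cauchy–Schwarz, the absolute values of the terms sum to at most $e^{|\Theta|^2/2}$.

Let $\zeta$ be standard Gaussian in $\mathbb R^K$. For multi-indices supported in $K$ we have $\mathrm{He}_{\mathbf j}(x)=\mathbb E(x+i\zeta)^{\mathbf j}$. Since $\rho<1$, we may exchange sum and expectation to get
$$\mathbb E[g_1\mid X_K=x]=\mathbb E\,\Lambda\big(\rho(x+i\zeta)\big). \tag{5.2}$$

By the invariance of $g$, we may replace $e_\Theta$ in the definition of $\Lambda$ by its Haar average. The degree-$j$ Hermite components of $e_\Theta$ and $e_{\Theta'}$ have inner product $\langle\Theta,\bar\Theta'\rangle^j/j!$. The function $g$ has no components of degree at most $2L$. Cauchy–Schwarz thus gives
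$$|\Lambda(\Theta)|^2\le\sum_{j>2L}\frac{\mathbb E|W|^j}{j!},\qquad W=\langle\Theta,U\bar\Theta U'\rangle, \tag{5.3}$$
with independent Haar matrices $U\in O(p)$ and $U'\in O(n)$.

Realize $U$ and $U'$ as the polar factors of independent square standard Gaussian matrices $\Gamma$ and $\Gamma'$. Then $\mathbb E[\Gamma\mid U]=c_p\sqrt p\,U$ with $c_p\ge c$, and likewise for $U'$. Jensen's inequality and Gaussian hypercontractivity in degree two [12, Theorem 5.10] yield, for $j\ge2$,
$$\|W\|_j\le\frac C{\sqrt N}\,\big\|\langle\Theta,\Gamma\bar\Theta\Gamma'\rangle\big\|_j\le\frac{Cj\,|\Theta|^2}{\sqrt N}.$$
In particular $\Pr(|W|>|\Theta|^2/2)\le e^{-c\sqrt N}$, while always $|W|\le|\Theta|^2$. From (5.3) we obtain two bounds:
$$|\Lambda(\Theta)|^2\le\sum_{j>2L}\Big(\frac{C|\Theta|^2}{\sqrt N}\Big)^j,\qquad |\Lambda(\Theta)|\le e^{|\Theta|^2/4}+e^{|\Theta|^2/2-c\sqrt N}.$$

Put $s=N^{0.45}$. On the event $|\zeta|^2\le s$, the first bound shows that the integrand in (5.2) has modulus at most $(CN^{-0.05})^L\le N^{-4k}$.

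On the complement we use the second bound, together with $\mathbb Ee^{3|\zeta|^2/8}=2^{\#K}$ and $\mathbb Ee^{\rho^2|\zeta|^2/2}=N^{\#K}$. That part of (5.2) has modulus at most
$$e^{s/40-s/8}\,2^{\#K}+e^{s/20-c\sqrt N}N^{\#K}\le2e^{-s/20}\le2N^{-4k},$$
by (5.1). ∎

### 5.2 Proposition (Exact independence)

*Partition the entries into blocks of size at most $b$. For large $N$ there is a function $g_2$ with $|g_2|\le2$ and $\|g_2-g_1\|_1\le2/N$ that has the following property. Under the probability measure $(1+g_2/2)\mathbb P$, the entries of any $k$ blocks are independent standard Gaussians.*

*Proof.* Let $\mathcal G$ be the event that every block has squared norm at most $N^{0.45}/(10k)$. By (5.1),
$$\mathbb P(\mathcal G^c)\le N\,2^{b/2}\exp\big(-N^{0.02}(k+b)/40\big)\le N^{-4k}.$$
Under $\mathbb P'=\mathbb P(\cdot\mid\mathcal G)$ the blocks are still independent. For a collection $\mathcal S$ of at most $k$ blocks, Lemma 5.1 gives, on $\mathcal G$,
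$$\big|\mathbb E'[g_1\mid X_{\mathcal S}]\big|\le3N^{-4k}+2\,\mathbb P(\mathcal G^c)\le5N^{-4k}.$$

Let
$$g_{\le k}=\sum_{\#\mathcal S\le k}\ \sum_{\mathcal S'\subset\mathcal S}(-1)^{\#(\mathcal S\setminus\mathcal S')}\,\mathbb E'[g_1\mid X_{\mathcal S'}].$$
This is the part of order at most $k$ in the Hoeffding decomposition of $g_1$ under $\mathbb P'$. On $\mathcal G$ it satisfies
$$|g_{\le k}|\le(k+1)(2N)^k\cdot5N^{-4k}\le1/N .$$

Set $g_2=(g_1-g_{\le k})\mathbf 1_{\mathcal G}$. Under $\mathbb P'$, the function $g_1-g_{\le k}$ has conditional mean zero given any $k$ blocks. Since $\mathcal G$ is a product event, the same holds for $g_2$ under $\mathbb P$. ∎

### 5.3 Proof of Theorem 2

We may take $k=\lfloor\tau p^{1/3}\rfloor$. Let $g$ and $J$ come from Proposition 4.2 with $t=\max(t_0,100)\,\tau$. Then $L\ge100k$.

Replacing $X$ by $\rho X+N^{-1}X'$ changes the largest singular value by $O_{\mathbb P}(\sqrt n/N)=o_{\mathbb P}(p^{-1/6})$. It therefore changes $\gamma_1$ by $o_{\mathbb P}(1)$. Since $F_1$ is continuous,
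$$\mathbb E[g_1\mathbf 1_{\gamma_1\in J}]=\mathbb E[g\,\mathbf 1_{\gamma_1\in J}]+o(1).$$
For any partition that satisfies (5.1), the law $\mathbb Q=(1+g_2/2)\mathbb P$ of Proposition 5.2 thus has
$$\liminf_{p\to\infty}\big[\mathbb Q(\gamma_1\in J)-\Pr(\mathfrak a_1\in J)\big]\ge c/\sqrt\tau . \tag{5.4}$$
As $J$ is an interval, $\liminf\Delta(\mathbb Q)\ge c/(2\sqrt\tau)$.

**Case (a).** Take single entries as blocks, so that $b=1$. Since $N\ge p^2$, we have $k(k+1)=O(N^{1/3})$. Condition (5.1) holds for large $p$, and (5.4) proves the claim.

**Case (b).** Implied constants in the error estimates may now depend on $\xi$. Partition the columns into at most $n/p^6$ blocks, each with between $p^6$ and $2p^6$ columns. Then $b=2p^7$ and $N\ge p^{21}$, so (5.1) holds for large $p$. Write $Z$ for the Gaussian data matrix and $X$ for the matrix with entry law $\xi$. We transport the Gaussian example block by block.

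We use the following consequence of Bonis [6, Theorem 1]. A sum of independent copies of a centered isotropic vector $Y\in\mathbb R^d$ can be coupled to the centered Gaussian vector with the same covariance, with mean squared distance at most $C\sqrt d\,\mathbb E|Y|^4$.

For a column $x$, apply this to the vector with coordinates $x_ix_j$ for $i<j$ and $(x_i^2-1)/\sqrt{\operatorname{Var}\xi^2}$. Omit the latter coordinates if $\operatorname{Var}\xi^2=0$. Here $d\le p^2$ and $\mathbb E|Y|^4=O(p^4)$.

Let $\mathcal D$ multiply the diagonal of a matrix by $\kappa=\sqrt{\operatorname{Var}(\xi^2)/2}$. Consider a block $\mathcal B$ with $n_{\mathcal B}$ columns. Let $G_{\mathcal B}$ be a GOE matrix with off-diagonal variance $n_{\mathcal B}$. Gluing two couplings along $G_{\mathcal B}$, we get
$$\mathbb E\big|Z_{\mathcal B}Z_{\mathcal B}^T-n_{\mathcal B}I-G_{\mathcal B}\big|^2+\mathbb E\big|X_{\mathcal B}X_{\mathcal B}^T-n_{\mathcal B}I-\mathcal DG_{\mathcal B}\big|^2=O(p^5).$$
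Do this independently for all blocks, and write $\sum_{\mathcal B}G_{\mathcal B}=\sqrt n\,G$. The errors are centered, so their sums have mean square $O(n/p)=o(\sigma^2)$. Hence
$$\lambda_1(ZZ^T)=n+\sqrt n\,\lambda_1(G)+o_{\mathbb P}(\sigma),\qquad \lambda_1(XX^T)=n+\sqrt n\,\lambda_1(\mathcal DG)+o_{\mathbb P}(\sigma). \tag{5.5}$$

We claim that $\lambda_1(\mathcal DG)-\lambda_1(G)=o_{\mathbb P}(p^{-1/6})$. If $u$ is the top unit eigenvector of $G$, then
$$\lambda_1(\mathcal DG)\ge\lambda_1(G)+(\kappa-1)\sum_iu_i^2G_{ii}.$$
Given $u$ and the spectrum, the restriction of $G$ to $u^\perp$ has Haar-distributed eigenvectors. The last sum therefore has conditional mean of modulus at most
$$|\lambda_1(G)|\sum_iu_i^4+\frac{|\operatorname{tr}G-\lambda_1(G)|}{p-1},$$
and conditional variance at most $Cp^{-2}|G|^2\sum_iu_i^4$. Since $\mathbb E\sum_iu_i^4\le3/p$, the sum is $O_{\mathbb P}(p^{-1/2})$.

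Both $G$ and $\mathcal DG$ are Wigner matrices with symmetric sub-Gaussian entries and off-diagonal variance one. By [15], the variable $p^{1/6}(\lambda_1-2\sqrt p)$ converges in law to $F_1$ for both. Two sequences that have the same limit law and are ordered up to $o_{\mathbb P}(1)$ differ by $o_{\mathbb P}(1)$. This is seen by comparing the means of their arctangents, and it proves the claim.

By (5.5), we now have $\gamma_1(X)-\gamma_1(Z)\to0$ in probability. Multiply the joint law by $1+g_2(Z)/2$. This density is at most two, so the convergence persists and (5.4) passes from $Z$ to $X$.

Under the new law any $k$ blocks of $Z$ are independent and Gaussian. Given $Z$, the blocks of $X$ are still independent, and the conditional law of $X_{\mathcal B}$ depends only on $Z_{\mathcal B}$. Any $k$ blocks of $X$ therefore consist of independent copies of $\xi$. The same then holds for any $k$ observations. ∎

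### 5.4 Proof of Corollary 3

Suppose that statement 1 holds. The laws in statements 2 and 3 match $\mathbb P$ to order $\lfloor k/2\rfloor$. The bound of Section 3.3 applies to them for every fixed $\tau$, so $\Delta\to0$.

If statement 1 fails, then $2k\le\tau p^{1/3}$ along a subsequence, for some $\tau\ge1$. Along this subsequence, Theorem 2 gives $2k$-wise independent entries for which the Tracy–Widom law fails. They are a counterexample to both statements 2 and 3. ∎

## A A technical lemma on bidiagonal matrices

The following argument adapts the quadratic form method of [13] so that it also counts eigenvalues.

### A.1 Lemma (Gaussian singular values near the edge)

*Let $s_1\ge\dots\ge s_p$ be the singular values of a standard Gaussian $p\times n$ matrix with $p\le n$. Let $t\in\mathbb N$ and $\epsilon_t=t^{2/3}p^{-1/6}$. With probability at least $1-Ce^{-ct}$,*
$$s_1\le\sqrt\mu+C\epsilon_t\qquad\text{and, if }t<p,\qquad s_{t+1}\le\sqrt\mu-c\,\epsilon_t .$$

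*Proof.* For $t\ge p$ we have $\sqrt t\le\epsilon_t$. The claim then follows from $\mathbb Es_1\le\sqrt\mu$ and Gaussian concentration [18, Section 7.3].

Let $t<p$. By the bidiagonal model [10], the numbers $\pm s_i$ are distributed as the eigenvalues of a symmetric tridiagonal $2p\times2p$ matrix $\mathcal J$. Its diagonal is zero, and its off-diagonal entries are independent with
$$e_{2i-1}\sim\chi_{n-i+1},\qquad e_{2i}\sim\chi_{p-i}.$$
Put $e_0=0$ and $e_j=0$ for $j\ge2p$. Extend vectors $u\in\mathbb R^{2p}$ by zero.

*The mean.* With $\bar e_j=\mathbb Ee_j$,
$$\sqrt\mu\,|u|^2-\langle u,(\mathbb E\mathcal J)u\rangle=\sum_{j\ge1}\bar e_j(u_{j+1}-u_j)^2+\sum_{j\ge1}(\sqrt\mu-\bar e_{j-1}-\bar e_j)u_j^2 .$$
We have $c\sqrt d\le\mathbb E\chi_d\le\sqrt d$. Hence $\bar e_j\ge c\sqrt p$ for $j\le p$, and $\sqrt\mu-\bar e_{j-1}-\bar e_j\ge j/(6\sqrt p)$ for $j\le2p$. For $j>p$,
$$\sqrt p\,(u_{j+1}-u_j)^2\le\frac{2}{\sqrt p}\big(ju_j^2+(j+1)u_{j+1}^2\big).$$
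The quadratic form is therefore at least
$$c\sum_{j\ge1}\Big(\sqrt p\,(u_{j+1}-u_j)^2+\frac j{\sqrt p}u_j^2\Big). \tag{A.1}$$

Let $h=\lceil(p/t)^{1/3}\rceil$. For $b\ge0$ put $I_b=\{bh+1,\dots,(b+1)h\}$ and
$$x_b^2=\sum_{j=bh+1}^{(b+1)h+1}u_j^2,\qquad y_b^2=\sum_{j\in I_b}(u_{j+1}-u_j)^2 .$$
Since $\sqrt p\asymp\epsilon_th^2$ and $h/\sqrt p\asymp\epsilon_t/t$, the expression (A.1) is at least
$$c\,\epsilon_t\sum_b\Big(h^2y_b^2+\frac bt\,x_b^2\Big).$$

*The fluctuations.* Let $M_b$ be the largest absolute partial sum of the variables $e_j-\bar e_j$ in $I_b$. These variables are sub-Gaussian with constant one. Fix $\varepsilon>0$. By the maximal inequality and a union bound, with probability at least $1-C_\varepsilon e^{-\varepsilon^2t/2}$,
$$M_b\le\varepsilon\sqrt{h(t+b)}\le C\varepsilon\,\epsilon_th\sqrt{1+b/t}\qquad\text{for all }b .$$
On this event, summation by parts and Cauchy–Schwarz give
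$$\Big|\sum_{j\in I_b}(e_j-\bar e_j)u_ju_{j+1}\Big|\le M_b\Big(\frac{x_b^2}h+4x_by_b\Big)\le C\varepsilon\,\epsilon_t\Big(h^2y_b^2+\big(1+\tfrac bt\big)x_b^2\Big).$$
For small $\varepsilon$ we obtain, for all $u$,
$$\sqrt\mu\,|u|^2-\langle u,\mathcal Ju\rangle\ge\epsilon_t\sum_b\Big[\frac c2\Big(h^2y_b^2+\frac bt\,x_b^2\Big)-C\varepsilon x_b^2\Big]. \tag{A.2}$$

Since $|u|^2\le\sum_bx_b^2\le2|u|^2$, this proves the bound on $s_1$.

Now suppose that $u_{bh+1}=0$ for all $b<t$. Then $x_b^2\le h^2y_b^2$ for these $b$. For a small absolute $\varepsilon$, the right side of (A.2) is then at least $c'\epsilon_t|u|^2$. These vectors form a subspace of codimension at most $t$, so the min–max principle proves the bound on $s_{t+1}$. ∎

## List of symbols

| Symbol | Meaning |
|---|---|
| $\lambda_i,\ \gamma_i$ | eigenvalues of $XX^T$ and their rescalings (Section 1) |
| $\mu,\ \sigma$ | position and scale of the upper edge (Section 1) |
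| $\Delta(\mathbb Q)$ | Kolmogorov distance of the law of $\gamma_1$ from $F_1$ (Section 1) |
| $\mathbb P,\ \mathbb Q$ | laws with full and with limited independence |
| $\mathcal N(s),\ \gamma_*$ | eigenvalue count near the edge and largest modulus of the $\gamma_i$ (Section 2) |
| $\mathfrak a_1,\ \mathfrak a_2$ | two largest Airy points (Section 2) |
| $\psi,\ g$ | wave packet and alternating sum (Section 4) |
| $g_1,\ g_2$ | smoothed and corrected versions of $g$ (Section 5) |
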